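# Idle energy scheduling for machines of arbitrary order: concavity for real poles and NP-hardness below critical damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine waiting between two tasks can save energy by leaving its operating state and returning to it in time. The least energy needed, as a function of the waiting time, is the idle energy function. Tasks with release times, deadlines and a fixed order can be scheduled in polynomial time when this function is concave, and concavity is known for a first-order furnace model. This article considers single-input linear machines of any order whose whole state must be at the operating equilibrium during the tasks. We prove that the idle energy function is concave whenever all poles are real, however the input and the consumed power depend on the actuator setting. The theorem also covers a bilinear class containing the furnace model. For linear machines with real non-positive poles and finitely many settings, a schedule within $\varepsilon$ of the optimum can therefore be found in time polynomial in the input size and $\log(1/\varepsilon)$. In contrast, the same problem is NP-hard for every fixed underdamped second-order plant with rational coefficients, when the settings and $\varepsilon$ are part of the binary input. Among second-order plants, critical damping is thus the exact boundary of tractability, unless P = NP.

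## 1. Introduction

Furnaces, ovens and heated baths use much of their energy while waiting for the next batch. Part of it can be saved by letting the machine drift away from its operating state. The saving depends on the schedule, which sets the lengths of the idle periods, and on the dynamics, which limit what can be done within each of them.

Benedikt et al. (2021) separated these two aspects by means of the *idle energy function* $E$. For a fixed order of tasks with release times and deadlines, they gave an $O(n^3)$ algorithm that is correct whenever $E$ is concave. They then proved concavity for a bilinear furnace model with one state variable. Two questions remained. The first is which other machines admit this approach. The second is whether the scheduling problem stays polynomial without concavity.

The first question arises even for furnaces, because the heating element, the muffle and the chamber each contribute a lag. With two or more lags, the control law "switch off, then heat at full power" cannot restore the operating state. Additional switchings are necessary, and the first-order proof, which differentiates the equation for a single switching time, no longer applies.

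We show that both questions are governed by the poles of the machine. Real poles give a concave idle energy function in every order. A single pair of non-real poles, however close to the real axis, is enough to make scheduling NP-hard.

### 1.1. Related work

Most research on idle energy describes the machine by a few modes and the transitions between them (Mouzon et al. 2007; Shrouf et al. 2014; Aghelinejad et al. 2019). Juvigny et al. (2026) review the recent progress in this direction. Gerards and Kuper (2013) optimised concave idle energy functions for tasks with disjoint windows, and Benedikt et al. (2021) allowed arbitrary windows. With cumulative idle time read as cumulative production, the latter problem is a form of the bounded-inventory lot-sizing problem of Love (1973). Benedikt, Šůcha and Hanzálek (2020) used energy functions within a mathematical programming model. We know of no earlier concavity theorem for dynamics of arbitrary order.

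In control theory, it is classical that real poles limit the number of switchings of an optimal control (Lee and Markus 1967). The reason is that real exponentials form a Chebyshev system (Karlin and Studden 1966), and we use this fact as well. Sarkar et al. (2021) study time-fuel optimal control for real poles, and Grussler and Sepulchre (2022) study linear systems that diminish sign changes. Ikeda and Nagahara (2014) prove convexity of the minimum control effort in the *initial state*. Scheduling needs the dependence on the *horizon*, which does not follow from convexity of the control problem.

Two further ideas are borrowed. Our exchange argument is modelled on the uncrossing of two scalar trajectories, as in Aubry and Le Daeron (1983). In higher order the trajectories need not meet, so a substitute for the crossing point is required. Our hardness proof ends by encoding a number problem in the zeros of a cost function, a device used by Dürr et al. (2012) for another problem. The work here lies in obtaining such a function from a fixed plant.

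### 1.2. Contributions and outline

All results concern one machine with one input, a fixed order of tasks, and a return of the whole state to the operating equilibrium before each task.

1. We prove that real poles imply a concave idle energy function, for every order and every actuator (Theorem 4.6). The concavity theorem of Benedikt et al. (2021) is a special case of order one.
2. We obtain a polynomial algorithm, with the order as part of the input, for linear machines with real non-positive poles and finitely many settings (Theorem 4.7).
3. We prove NP-hardness for each fixed underdamped second-order plant, with the settings and the tolerance in the input (Theorem 5.3). This classifies the problem by the set of permitted poles (Corollary 5.4).

Section 2 defines the problem, and Section 3 reduces scheduling to concavity. Section 4 proves concavity, and Section 5 treats underdamped machines. Sections 6 and 7 compare the results with earlier ones and list what remains open.

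## 2. Problem statement

Tasks $1,\dots,n$ must be processed in this order and without preemption. Task $i$ has a release time $r_i$, a deadline $\tilde d_i$ and a processing time $p_i>0$. Start times $s_1,\dots,s_n$ are *feasible* if $r_i\le s_i\le\tilde d_i-p_i$ and $s_i+p_i\le s_{i+1}$. We assume that feasible start times exist, and we minimise

$$\sum_{i=1}^{n-1}E(s_{i+1}-s_i-p_i).\tag{1}$$

The deviation $\mathbf x\in\mathbb R^d$ of the machine from its operating state obeys

$$\dot{\mathbf x}=\sigma(u)\,\bigl(A\mathbf x+b\,v(u)\bigr),\qquad u(t)\in U.\tag{2}$$

Here $U$ is a compact metric space of *settings*, such as an interval or a finite list. A setting $u$ supplies the scalar input $v(u)$, consumes the power $P(u)\ge0$, and runs the dynamics at the rate $\sigma(u)>0$. These three functions are continuous. We assume that $v$ takes the value zero, so that the operating state can be held, and that it takes values of both signs. The machine is *linear* if $\sigma\equiv1$.

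We take $b\ne0$. After restriction to the span of $b,Ab,A^2b,\dots$, the pair $(A,b)$ is controllable, and we assume this throughout. The *order* is $d$, and the *poles* are the eigenvalues of $A$. The idle energy function is

$$E(T)=\inf\Bigl\{\int_0^TP(u(t))\,dt\;:\;u\text{ measurable},\ \mathbf x(0)=\mathbf x(T)=0\Bigr\}.$$

Two examples show the scope of (2).

- The furnace model $\dot x=-\alpha x+\beta u-\rho xu$ of Benedikt et al. (2021), operated at temperature $x_0$, has $A=-1$, $b=1$, $\sigma(u)=\alpha+\rho u$, $v(u)=\beta u/(\alpha+\rho u)-x_0$ and $P(u)=u$.
- A cascade of lags, $\tau_1\dot x_1=v(u)-x_1$ and $\tau_k\dot x_k=x_{k-1}-x_k$, has real poles. If the process temperature $x_d$ stays at zero during a task, then so do $x_{d-1},\dots,x_1$. For such machines, the return of the whole state is forced by the process itself.

For complexity statements we use the following problem.

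**Problem IDLE.** The input consists of the tasks, a linear machine with a finite list of settings $(v_u,P_u)$, and a tolerance $\varepsilon>0$. All numbers are rational and written in binary. The output is a feasible schedule whose value (1) exceeds the optimum by at most $\varepsilon$.

The tolerance is needed because the values of $E$ are in general irrational. We call a quantity *moderate* if it is bounded by two to the power of a polynomial in the input length.

Finally, let

$$W=\{t\mapsto\psi^{\mathsf T}e^{-At}b:\psi\in\mathbb R^d\}.$$

This is the solution space of a linear differential equation of order $d$ with constant coefficients, whose characteristic roots are the negatives of the poles. It is closed under translation and differentiation. We write $g\perp W$ if $\int g\phi=0$ for all $\phi\in W$. By variation of constants, a linear machine starting at the origin returns there exactly when its input satisfies $v\perp W$.

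## 3. Scheduling algorithm and complexity analysis

### 3.1. The energy graph

We rely on the following result.

**Theorem 3.1** (Benedikt et al. 2021, Section 3). *From the tasks alone, one can construct in $O(n^3)$ steps an acyclic graph with $O(n)$ vertices whose edges are labelled by idle lengths. Each source–sink path has at most $n-1$ non-zero labels and yields a feasible schedule with these idle periods. If $E\ge0$ is concave and $E(0)=0$, then a path minimising the sum of $E$ over its labels yields an optimal schedule.*

The labels are sums and differences of the task data. It therefore remains to evaluate $E$ at rational points and to establish concavity. The first step uses standard tools, and we give it for completeness.

### 3.2. Evaluation of the idle energy function

We use Lyapunov's convexity theorem in the following form (Aumann 1965). Let $Z$ be a compact subset of a Euclidean space, and let $Q$ be a continuous matrix function on a compact interval. The integrals $\int Q(t)z(t)\,dt$ over measurable $Z$-valued functions $z$ form a compact convex set. This set does not change when $Z$ is replaced by its convex hull.

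For a linear machine with finitely many settings, put

$$H(\ell)=\max_u\,(v_u\ell-P_u).$$

**Lemma 3.2.** *For any poles and any interval $I$ of length $T>0$,*

$$E(T)=-\min_{\phi\in W}\int_IH(\phi(t))\,dt.$$

*Proof.* If $v\perp W$, then $\int P=\int(P-v\phi)\ge-\int H(\phi)$ for all $\phi\in W$.

Conversely, fix a basis $\phi_1,\dots,\phi_d$ of $W$. The vectors $(\int v\phi_1,\dots,\int v\phi_d,\int P)$ of all controls form a compact convex set with $(0,E(T))$ on its boundary. A supporting hyperplane at this point is not vertical, because for $\phi\ne0$ the integral $\int v\phi$ takes both signs. Hence some $\phi\in W$ satisfies $\int(P-v\phi)\ge E(T)$ for all controls. Minimising the integrand pointwise gives $-\int H(\phi)\ge E(T)$. ∎

**Lemma 3.3.** *If the poles are real and non-positive, then $E(T)$ can be computed to within $2^{-L}$ in time polynomial in $L$ and in the encoding lengths of $T$ and the machine.*

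*Proof.* Let $T>0$. By Lemma 3.2 with $I=[-T,0]$, we must minimise the convex function $G(\psi)=\int_0^TH(\phi_\psi)\,dt$, where $\phi_\psi(t)=\psi^{\mathsf T}e^{At}b$. We work in the basis $b,Ab,\dots,A^{d-1}b$. The entries of $\psi$ are then the derivatives of $\phi_\psi$ at zero of orders $0,\dots,d-1$.

*The minimisers have moderate norm.* We have $G(0)\le0$ and $H(\ell)\ge v_*|\ell|-\max P$, where $v_*=\min(\max v,-\min v)>0$. Thus $\int_0^T|\phi_\psi|$ is moderate at a minimiser.

By Markov's inequality, the coefficients of a polynomial of degree less than $d$ are at most $(2d^2)^d$ times its $L^1[0,1]$ norm. Apply this to the rescaled Taylor polynomial of $\phi_\psi$. For $0<t\le\min(T,1/(1+\|A\|))$ we get

$$\int_0^t|\phi_\psi|\ge\bigl(t^d/M_1-M_2t^{d+1}\bigr)\|\psi\|$$

with moderate $M_1,M_2$. Taking the largest such $t$ with $t\le1/(2M_1M_2)$ bounds $\|\psi\|$.

*The function $G$ can be evaluated.* Let $t$ be complex with $\operatorname{Re}t\ge0$. The $k$th divided differences of $\lambda\mapsto e^{\lambda t}$ at non-positive real points are at most $|t|^k/k!$ in modulus. Newton interpolation at the poles gives

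$$\|e^{At}\|\le\sum_{k<d}\frac{(2\|A\|\,|t|)^k}{k!},$$

which is moderate for $|t|\le3T$. In particular, scaling and squaring computes $e^{At}$ for $0\le t\le T$ with a loss of polynomially many bits.

Divide $[0,T]$ at $T/2,T/4,\dots$ until the first piece is shorter than $1/(1+\|A\|)$. On that piece, use the Taylor series at zero. On a piece $[t,2t]$, use the series at $3t/2$, which converges with ratio $1/3$ by Cauchy's estimate. This approximates $\phi_\psi$ to any requested number of bits by a piecewise polynomial of polynomial size. As $H$ is piecewise linear, $G(\psi)$ is then obtained by approximating real roots and integrating polynomials.

A convex function that can be evaluated in this sense can be minimised over a ball of moderate radius, to within $2^{-L}$, in polynomial time (Grötschel et al. 1988, Theorem 4.3.13). ∎

## 4. Machines with real poles: optimal control and energy function

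In this section the machine is the general model (2). Its poles are real and may have any sign. We shall combine an optimal control with a slightly delayed copy of itself, obtaining one shorter and one longer control with the same total energy.

### 4.1. Definitions

In the internal time $\tau=\int\sigma(u)\,dt$, equation (2) becomes linear. A unit of internal time lasts $a=1/\sigma(u)$ and costs $c=P(u)/\sigma(u)$. This suggests the following notion.

**Definition 4.1** (Loop). Let $K\subset\mathbb R\times(0,\infty)\times\mathbb R$ be a compact convex set containing a point with first coordinate zero. A *loop* is a measurable map $\mathbf w=(v,a,c)$ from a bounded interval to $K$ such that $v\perp W$. Its *duration* is $\int a$ and its *energy* is $\int c$. The infimum of the energies of loops of duration $T$ is denoted by $E_K(T)$.

Constant loops show that $E_K$ is finite, and a translate of a loop is a loop. By Lyapunov's theorem and measurable selection, $E=E_K$ for

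$$K=\operatorname{conv}\{(v(u),\,1/\sigma(u),\,P(u)/\sigma(u)):u\in U\}.\tag{3}$$

**Lemma 4.2.** *The infimum defining $E_K$ is attained, and $E_K$ is lower semicontinuous. If sets $K_1\supset K_2\supset\cdots$ as in Definition 4.1 have intersection $K$, then $E_{K_j}\to E_K$ pointwise.*

*Proof.* Take loops $\mathbf w_j:[0,S_j]\to K_j$ whose durations tend to $T$. The lengths $S_j$ are bounded, since $a$ is bounded away from zero. Along a subsequence, $S_j\to S$ and the loops, extended by zero, converge weakly in $L^2$. By convexity, the limit lies in every $K_i$, and hence in $K$, almost everywhere on $[0,S]$.

Orthogonality, duration and energy pass to the limit. The lower limit of the energies is therefore at least $E_K(T)$. With $K_j=K$, this gives the first two claims. The third follows because $E_{K_j}\le E_K$. ∎

A function has *constant sign* on an interval if it is non-negative almost everywhere or non-positive almost everywhere there. The next lemma is classical (Karlin and Studden 1966).

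**Lemma 4.3.** *Let $V$ be the solution space of a linear differential equation of order $k\ge1$ with constant coefficients and real characteristic roots.*

*(a) A non-zero member of $V$ has at most $k-1$ real zeros, counted with multiplicity.*

*(b) Let $g\perp V$ be integrable and non-zero. Suppose that $g$ vanishes outside at most $k+1$ disjoint bounded intervals and has constant sign on each. Then there are exactly $k+1$ intervals, $g$ is non-zero on each, and its signs alternate.*

*Proof.* For (a), multiply by $e^{-\lambda t}$ for a characteristic root $\lambda$, differentiate, and use Rolle's theorem and induction.

If (b) fails, discard the intervals on which $g=0$ and merge neighbours of equal sign. The sign of $g$ then changes at $m-1$ points, where $1\le m\le k$. The space $V$ contains a solution space of order $m$, which has a non-zero member $f$ vanishing at these points. By (a), these zeros are simple and there are no others. Thus $fg$ has constant sign and is non-zero, contradicting $\int fg=0$. ∎

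### 4.2. Shape of a minimum-energy control

Call $K$ *strictly convex* if every non-zero linear functional has a unique maximiser on it. For a loop on $[0,S]$, extended by zero, and for $0<\delta<S$, put

$$\Delta(\tau)=v(\tau)-v(\tau-\delta).$$

**Lemma 4.4.** *Let $K$ be strictly convex, and let $\mathbf w$ be a minimum-energy loop of duration $T>0$ on $[0,S]$. Then either $\mathbf w$ is constant, or the following holds for all sufficiently small $\delta$:*

$(\ast)$ *$\Delta$ has constant sign on $(0,\delta)$, on $(S,S+\delta)$, and on each of at most $d$ intervals that partition $(\delta,S)$.*

*Proof.* Let $\phi_1,\dots,\phi_d$ be a basis of $W$. The vectors $(\int v\phi_1,\dots,\int v\phi_d,\int a,\int c)$ of all measurable maps $[0,S]\to K$ form a convex set. The vector of $\mathbf w$ is not interior to it, since its last coordinate cannot be lowered alone. A supporting hyperplane gives $\phi\in W$ and numbers $\mu_1,\mu_2$, not all zero, such that $\mathbf w$ maximises $\int(\phi v+\mu_1a+\mu_2c)$. Hence, for almost every $\tau$, the point $\mathbf w(\tau)$ maximises $\phi(\tau)v+\mu_1a+\mu_2c$ over $K$.

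If $\phi$ is constant, strict convexity makes $\mathbf w$ constant. Otherwise, adding the maximum conditions at two times gives

$$(\phi(\tau)-\phi(\tau'))\,(v(\tau)-v(\tau'))\ge0\tag{4}$$

for all $\tau,\tau'$ outside a null set.

By Lemma 4.3(a), $\phi'$ has finitely many zeros, so $\phi$ is strictly monotone near each end of $[0,S]$. By (4), $v$ is monotone there. For small $\delta$, it therefore has constant sign on $(0,\delta)$ and on $(S-\delta,S)$. This settles the two outer intervals.

The function $\phi(\tau)-\phi(\tau-\delta)$ belongs to $W$. It is non-zero, because $\phi$ is not periodic, so it has at most $d-1$ zeros. They divide $(\delta,S)$ into at most $d$ intervals, and by (4), $\Delta$ has constant sign on each. ∎

### 4.3. Exchange of controls and concavity

The central step is the following lemma.

**Lemma 4.5** (Exchange). *Let a loop of duration $T$ and energy $e$ satisfy $(\ast)$. Then there are loops of durations $T-\eta$ and $T+\eta$ whose energies sum to $2e$, where $\delta\min_Ka\le\eta\le\delta\max_Ka$.*

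*Proof.* We first construct a non-decreasing function $\theta:(0,S+\delta)\to[0,1]$ with

$$\theta=0\text{ on }(0,\delta),\qquad\theta=1\text{ on }(S,S+\delta),\qquad\theta\Delta\perp W.\tag{5}$$

This is trivial if $\Delta=0$, so assume $\Delta\ne0$.

The space $W^+=\{f:f'\in W\}$ is a solution space of order $d+1$ with real roots, and it contains $W$. For $f\in W^+$, the function $f(\tau+\delta)-f(\tau)=\int_0^\delta f'(\tau+t)\,dt$ lies in $W$. Therefore

$$\int\Delta f=-\int v(\tau)\bigl(f(\tau+\delta)-f(\tau)\bigr)\,d\tau=0.$$

Apply Lemma 4.3(b) to $W^+$. The partition in $(\ast)$ has exactly $d+2$ intervals $I_0,\dots,I_{d+1}$, and $\Delta$ is non-zero on each of them, with alternating signs.

Consider step functions $\theta$ with the value $\theta_j$ on $I_j$. The condition $\theta\Delta\perp W$ consists of $d$ homogeneous equations in $d+2$ unknowns, so it has a non-constant solution $\theta$. Constants are solutions as well.

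Fix $1\le j\le d$. The function $(\theta-\theta_j)\Delta$ is non-zero, orthogonal to $W$, and carried by the $d+1$ intervals other than $I_j$. By Lemma 4.3(b), it is non-zero with opposite signs on $I_{j-1}$ and $I_{j+1}$. But $\Delta$ has the same sign on these two intervals. Hence $\theta_j$ lies strictly between $\theta_{j-1}$ and $\theta_{j+1}$. The sequence $(\theta_j)$ is therefore strictly monotone, and $(\theta-\theta_0)/(\theta_{d+1}-\theta_0)$ is non-decreasing and satisfies (5).

With $\theta$ as in (5), define

$$\mathbf w^-(\tau)=\theta(\tau)\,\mathbf w(\tau)+(1-\theta(\tau))\,\mathbf w(\tau-\delta),$$

$$\mathbf w^+(\tau)=(1-\theta(\tau))\,\mathbf w(\tau)+\theta(\tau)\,\mathbf w(\tau-\delta).$$

The map $\mathbf w^-$ takes values in $K$ on $(\delta,S)$ and vanishes elsewhere. The map $\mathbf w^+$ takes values in $K$ on all of $(0,S+\delta)$. Their first coordinates are $v(\cdot-\delta)+\theta\Delta$ and $v-\theta\Delta$, so both are loops. Their sum is $\mathbf w+\mathbf w(\cdot-\delta)$, so their durations sum to $2T$ and their energies to $2e$.

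Finally, the duration of $\mathbf w^+$ exceeds $T$ by

$$\eta=\int_0^S\bigl(\theta(\tau+\delta)-\theta(\tau)\bigr)\,a(\tau)\,d\tau.$$

The bracket is non-negative, and by (5) its integral is $\delta$. This gives the bounds on $\eta$. ∎

**Theorem 4.6.** *If all poles of machine (2) are real, then its idle energy function is concave on $[0,\infty)$.*

*Proof.* First let $K$ be strictly convex. We claim that for every $T>0$ there are arbitrarily small $\eta>0$ with

$$E_K(T-\eta)+E_K(T+\eta)\le2E_K(T).\tag{6}$$

Take a minimum-energy loop of duration $T$. If it is not constant, Lemmas 4.4 and 4.5 give (6). If it is constant, then $v=0$, because $W$ contains a positive exponential. The same constant is then a loop on every interval. Hence $E_K(T')\le(T'/T)E_K(T)$ for all $T'$, and (6) holds again.

Suppose that $E_K$ is not concave. After subtracting an affine function, we obtain a function that vanishes at the ends of some interval and is negative somewhere inside. By lower semicontinuity, it has a largest minimiser $T$ on this interval. This point is interior, and (6) fails there for all small $\eta$, a contradiction.

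For the set (3), choose $R>\max_K|\mathbf w|$ and put

$$K_j=\{\mathbf w:j\operatorname{dist}(\mathbf w,K)+|\mathbf w|^2\le R^2\}.$$

These sets are strictly convex and decrease to $K$. For large $j$ they lie in the half-space $a>0$. By Lemma 4.2, $E$ is a pointwise limit of the concave functions $E_{K_j}$. ∎

**Theorem 4.7.** *For machines whose poles are real and non-positive, problem IDLE is solvable in polynomial time. The order of the machine may be part of the input.*

*Proof.* By Theorem 4.6, Theorem 3.1 applies. Use Lemma 3.3 to evaluate $E$ at the $O(n^2)$ non-zero labels to within $\varepsilon/(2n)$, and take a shortest path. The cost of every path is known to within $\varepsilon/2$, so the resulting schedule is within $\varepsilon$ of the optimum. ∎

**Explanatory example.** Consider a heating element and a chamber, with $\dot x_1=2(v-x_1)$ and $\dot x_2=x_1-x_2$. Let $u\in[0,2]$, $v=u-1$ and $P=u$. Then $W$ is spanned by $e^t$ and $e^{2t}$. Put $X_1=(e^T+3)/4$ and $X_2=(3e^T+1)/4$, and apply full power on $(\log X_1,\log X_2)$ and no power elsewhere.

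Direct integration shows that $v\perp W$. The function $(e^t-X_1)(e^t-X_2)/(X_1X_2)$ differs from $1$ by a member of $W$ and is negative exactly on the heating interval, so this control is optimal. Hence

$$E(T)=2\log\frac{3e^T+1}{e^T+3},\qquad E'(T)=\frac{8}{5+3\cosh T}.$$

Unlike in the first-order model, the heater is switched off again before the task starts.

*Remark 1.* For any machine (2) with real poles, including those with $\sigma\not\equiv1$ or infinitely many settings, an optimal schedule is found with $O(n^2)$ exact evaluations of $E$ and $O(n^3)$ further steps.

*Remark 2.* Theorem 4.6 extends to countably many real modes $\dot x_k=\sigma(u)(\lambda_kx_k+b_kv(u))$, all required to return to zero, provided the set of triples in (3) is already convex. An example is the linear heat equation in a wall with a heater $u\in[0,\bar u]$ on one face. Indeed, retaining the first $j$ modes gives a concave function $E_j\le E$. A weak limit of their optimal loops, taken as in Lemma 4.2, returns every mode to zero. Hence $E_j\to E$.

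## 5. Case study: an underdamped machine

Fix the plant

$$\ddot q+2\alpha\dot q+(\alpha^2+\omega^2)\,q=v(u),\tag{7}$$

where $\alpha\ge0$, $\omega>0$, and $\alpha,\omega^2$ are rational. Its poles are $-\alpha\pm i\omega$. We choose settings so that $E$, after subtraction of an affine function, has wells of almost equal depth at prescribed positions. We write $x_+=\max(x,0)$.

### 5.1. A function with prescribed minima

**Lemma 5.1.** *Let $0=x_0<x_1<\dots<x_N$ be integers with $x_1=1$. There are $\gamma_j>0$ and $\xi_j\in(x_{j-1},x_j)$, with $\xi_1=1/4$ and $\gamma_1=(4/3)^{3/2}$, such that the functions*

$$\Psi(x)=\sum_{j=1}^N\gamma_j(x-\xi_j)_+^{3/2},\qquad f(x)=x^2-\Psi(x)$$

*satisfy $f(x_j)=f'(x_j)=0$ for all $j$, and*

$$f(x)\ge3^{-N-1}\min_{0\le j\le N}(x-x_j)^2\qquad(x\ge0).\tag{8}$$

*The numbers $\gamma_j$ are moderate, and $\gamma_j,\xi_j$ can be computed to any requested number of bits in polynomial time.*

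*Proof.* Put $f_0(x)=x^2$ and $f_j(x)=f_{j-1}(x)-\gamma_j(x-\xi_j)_+^{3/2}$. We maintain the following invariant: $f_j(x_j)=f_j'(x_j)=0$, and on $[x_j,\infty)$ the function $f_j''$ is non-decreasing with $2\cdot3^{-j}\le f_j''\le2$.

Let $F=f_{j-1}$. On $[x_{j-1},\infty)$, the derivative $F'$ is convex and starts from zero. Also $(F'^2)'=2F'F''$ with $F''$ non-decreasing. Therefore

$$F(x)\le\tfrac12(x-x_{j-1})F'(x),\qquad F'(x)^2\le2F(x)F''(x).\tag{9}$$

Define

$$\delta_j=\frac{3F(x_j)}{2F'(x_j)},\qquad\xi_j=x_j-\delta_j,\qquad\gamma_j=F(x_j)\,\delta_j^{-3/2}.$$

Then $f_j(x_j)=f_j'(x_j)=0$. By (9), $\delta_j\le\frac34(x_j-x_{j-1})$, so $\xi_j-x_{j-1}\ge\delta_j/3$. Again by (9),

$$f_j''(x_j)=F''(x_j)-\frac{F'(x_j)^2}{3F(x_j)}\ge\tfrac13F''(x_j).$$

On $(\xi_j,\infty)$, the new term has a negative and increasing second derivative. The invariant follows.

Later terms do not affect $[0,x_j]$. On $[x_{j-1},\xi_j]$ we have $f=F\ge3^{1-j}(x-x_{j-1})^2$. On $[\xi_j,x_j)$, the quotient

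$$\frac{f(x)}{(x_j-x)^2}=\int_0^1(1-s)\,f_j''\bigl(x_j-s(x_j-x)\bigr)\,ds$$

is non-decreasing, and at $\xi_j$ it equals $F(\xi_j)/\delta_j^2\ge3^{-j-1}$. Beyond $x_N$, the invariant applies directly. This proves (8).

Finally, $F(x_j)$ and $F'(x_j)$ lie in $[3^{-N},2x_N^2]$. The recursion has polynomially many arithmetic operations and square roots. All operands are moderate, as are the reciprocals of all divisors and radicands. Polynomial working precision is therefore sufficient. ∎

### 5.2. Realisation by an idle energy function

**Lemma 5.2.** *There are positive constants $T_*\in\mathbb Q$, $\eta$, $\lambda$ and $C$, depending only on the plant (7), with the following property. Take the data of Lemma 5.1, an integer $M\ge x_N+1+\sum_j\gamma_j$, and a rational $0<h\le(CM)^{-8}$. Then $hM<T_*$, and one can compute in polynomial time $N+4$ rational settings for which*

$$e(y)=\frac{E(T_*-hy)-\eta hy}{\lambda h^2}$$

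*satisfies*

$$e(y)\ge f(y)-C\sqrt h\,M^3\quad(0\le y\le M),\qquad e(x_j)\le C\sqrt h\,M^3\quad(1\le j\le N).$$

*Proof.* All implied constants depend only on the plant.

*Step 1: two basic settings.* The space $W$ is spanned by $\phi_0(t)=e^{\alpha t}\sin\omega t$ and $\phi_0'$. Choose $t_0<0$ and $t_1>\pi/\omega$ with $\phi_0(t_0)=\phi_0(t_1)=-\eta<0$. Take them so close to $0$ and $\pi/\omega$ that $\phi_0$ has no further zeros in $[t_0,t_1]$ and

$$D_0=\phi_0'(t_0)>0,\qquad D_1=-\phi_0'(t_1)>0,\qquad J=\frac{\int_{t_0}^{t_1}\phi_0}{\int_0^{\pi/\omega}\phi_0}\in(0,1).$$

The difference $T_*=t_1-t_0$ grows continuously with $\eta$, so we may take it rational. Then

$$\tan\omega t_0=\frac{e^{\alpha T_*}\sin\omega T_*}{1-e^{\alpha T_*}\cos\omega T_*}.$$

Thus all constants in the construction are given by elementary formulas and can be approximated in polynomial time.

Let $H_0(\ell)=-\ell+J\ell_+$. On $[t_0,t_1]$, the function $H_0'(\phi_0)$ is orthogonal to $\phi_0$ by the choice of $J$. It is orthogonal to $\phi_0'$ because $H_0(\phi_0)$ has equal values at the two ends. Hence it is also orthogonal to $\phi_0''$, which means that

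$$J\bigl(\phi_0'(0)-\phi_0'(\pi/\omega)\bigr)=D_0+D_1=:D.\tag{10}$$

Write $\phi=(1+c_0)\phi_0+c_1\phi_0'$ and

$$\Phi(c_0,c_1,\tau)=\int_{t_0}^{t_1-\tau}H_0(\phi)\,dt.$$

The two zeros of $\phi_0$ are simple, so $\Phi$ is smooth near the origin. By the orthogonality above, $\Phi$ and $\partial_{c_1}\Phi$ vanish along the line $c_1=\tau=0$. At the origin, both zeros of $\phi$ move with velocity $-1$ as $c_1$ varies, so (10) gives $\partial_{c_1}^2\Phi=D$ there. Finally, $\partial_\tau\Phi=\phi(t_1-\tau)$. Up to third-order terms,

$$\Phi=-\eta\tau-\eta c_0\tau+\tfrac12D_1\tau^2-D_1c_1\tau+\tfrac12Dc_1^2.$$

Put $\lambda=D_0D_1/(2D)$ and substitute

$$\tau=hy,\qquad c_0=2\lambda hx/\eta,\qquad c_1=h(z+D_1y/D).$$

For fixed $y$, the pair $(x,z)$ is an affine coordinate system on $W$. For $|x|,|y|,|z|\le M$ we obtain

$$\Phi=-\eta hy+h^2\bigl(\lambda(y^2-2xy)+\tfrac12Dz^2\bigr)+O(h^3M^3).\tag{11}$$

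*Step 2: settings used near the peak.* On $[t_0,t_1]$, the function $\phi_0$ attains its maximum $m$ at a single point $t_p$, and $\phi_0''(t_p)<0$. With $\nu=2\lambda m/\eta$, we have $\phi(t_p)=m+\nu hx$.

Let $0\le\xi\le M$. Both $\phi-\phi_0$ and its derivative are $O(hM)$. Hence $\phi$ exceeds $m+\nu h\xi$ only where $|t-t_p|=O(\sqrt{hM})$, and in such a neighbourhood

$$\phi(t)-m-\nu h\xi=\nu h(x-\xi)-\tfrac12|\phi_0''(t_p)|(t-t_p)^2+O\bigl((hM)^{3/2}\bigr).$$

Integrating the positive part gives

$$\int_{t_0}^{t_1-hy}(\phi-m-\nu h\xi)_+\,dt=\kappa h^{3/2}(x-\xi)_+^{3/2}+O(h^2M^2),\tag{12}$$

where $\kappa=\frac43\nu^{3/2}\sqrt{2/|\phi_0''(t_p)|}$. Now define

$$H_1(\ell)=H_0(\ell)+\frac{\lambda\sqrt h}{\kappa}\sum_{j=1}^N\gamma_j\,(\ell-m-\nu h\xi_j)_+.$$

This is the maximum of $N+2$ affine functions $v\ell-P$, all with $P\ge0$. Take these pairs $(v,P)$ as settings. Keep the pair $(-1,0)$ exact, and round the others to rationals within $h^3$, preserving $P\ge0$.

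Add the settings $(0,P_0)$ and $(1,P_0)$, so that $v$ takes the value zero and both signs. For a large integer constant $P_0$, these two do not affect the maximum on the range of the functions $\phi$ considered here. On that range, the resulting function $H$ equals $H_1+O(h^3)$.

*Step 3: the estimates.* By Lemma 3.2, $e(y)=-\min_{x,z}G_y(x,z)$, where

$$G_y(x,z)=\frac1{\lambda h^2}\Bigl(\eta hy+\int_{t_0}^{t_1-hy}H(\phi)\,dt\Bigr)$$

is convex on $\mathbb R^2$. By (11) and (12), for $|x|,|y|,|z|\le M$,

$$G_y(x,z)=(x-y)^2-f(x)+\frac{D}{2\lambda}z^2+O(\sqrt h\,M^3).\tag{13}$$

Evaluating at $(x,z)=(y,0)$ gives the lower bound on $e(y)$.

For the upper bound, let $y=x_j$. The function $(x-y)^2-f(x)=y^2-2xy+\Psi(x)$ vanishes at $x=y$ together with its derivative. For $|x-y|\le\frac12$, the first term of $\Psi$ has second derivative at least $M^{-1/2}$, and the other terms are convex. The function is therefore at least $\frac12M^{-1/2}(x-y)^2$ there.

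Consider the rectangle $|x-y|\le\frac12$, $|z|\le1$. The main term of (13) is non-negative on it, zero at its centre, and at least $\min\{M^{-1/2}/8,\,D/(2\lambda)\}$ on its boundary. For large $C$, this bound exceeds twice the error term. By convexity, $G_y$ attains its global minimum inside the rectangle, where $G_y\ge-O(\sqrt h\,M^3)$. ∎

### 5.3. Hardness of scheduling

**Theorem 5.3.** *For every fixed plant (7), problem IDLE is NP-hard.*

*Proof.* We reduce from SUBSET SUM (Garey and Johnson 1979). Let $a_1,\dots,a_k$ be positive integers with sum $\Sigma$, and let $B\in[0,\Sigma]$ be the integer target. Put $L=3\Sigma$. Apply Lemma 5.1 to the $N=2k+1$ points $1$ and $iL,\ iL+a_i$ for $1\le i\le k$.

Take a moderate integer $M\ge kL+\Sigma+1+\sum_j\gamma_j$, and put $\mu=3^{-N-1}/(16k^2)$. Choose positive rationals $h$ and $\varepsilon$ of polynomial encoding length with

$$h\le(CM)^{-8},\qquad kC\sqrt h\,M^3\le\mu/4,\qquad\varepsilon\le\lambda h^2\mu/4.$$

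Use the settings of Lemma 5.2.

There are tasks $0,\dots,k$, each of length one. Write their start times as

$$s_i=i(1+T_*)-h\bigl(L\,i(i+1)/2+Y_i\bigr).$$

Choose release times and deadlines expressing $Y_0=0$, $Y_k=B$, and $0\le Y_i\le\Sigma$ otherwise. The $i$th idle period has length $T_*-hy_i>0$, where

$$y_i=iL+Y_i-Y_{i-1}\in[iL-\Sigma,\,iL+\Sigma].$$

The sum of the $y_i$ is fixed. Hence objective (1) equals a constant plus $\lambda h^2\sum_ie(y_i)$.

Suppose that some subset sums to $B$. Then some feasible schedule has $y_i\in\{iL,iL+a_i\}$ for all $i$, and it satisfies $\sum e(y_i)\le\mu/4$. Any schedule within $\varepsilon$ of the optimum therefore has $\sum e(y_i)\le\mu/2$, and so $\sum f(y_i)\le3\mu/4$.

By (8), each $y_i$ is then within $1/(4k)$ of one of the points $x_j$. In the range of $y_i$, this point can only be $iL$ or $iL+a_i$. Let $I$ be the set of indices for which it is $iL+a_i$. The integer $\sum_{i\in I}a_i$ differs from $\sum_i(Y_i-Y_{i-1})=B$ by at most $1/4$, so it equals $B$.

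Thus SUBSET SUM is decided by solving IDLE, rounding each $Y_i-Y_{i-1}$ to the nearer of $0$ and $a_i$, and checking the sum. ∎

**Corollary 5.4.** *Let $\Lambda$ be a set of complex numbers with rational real and imaginary parts, closed under conjugation and contained in the closed left half-plane. Problem IDLE for machines with all poles in $\Lambda$ is polynomial if $\Lambda\subset\mathbb R$, and NP-hard otherwise.*

*For the single plant $\ddot q+2\zeta\dot q+q=v(u)$ with rational $\zeta\ge0$, the problem is polynomial if $\zeta\ge1$, and NP-hard if $\zeta<1$.*

*Proof.* The polynomial cases follow from Theorem 4.7. Each remaining case includes a plant (7), so Theorem 5.3 applies. ∎

*Remark 3.* The hardness is of the weak kind. The reduction uses binary numbers, an exponentially small tolerance and a growing list of settings. Theorem 4.7 allows all three, so both sides of Corollary 5.4 concern the same problem.

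## 6. Comparison to the state-of-the-art approaches

The table compares the results with those of Benedikt et al. (2021), whose graph algorithm we use unchanged.

| | Benedikt et al. (2021) | This article |
|---|---|---|
| Concavity of $E$ | first-order bilinear model | model (2) of any order with real poles |
| Actuator | power in an interval, linear cost | any compact set of settings, any continuous non-negative power |
| Proof | differentiation of the switching time | exchange of two shifted controls |
| Running time | $O(n^3)$, given the values of $E$ | polynomial in bits, including the evaluation of $E$ (Theorem 4.7) |
| Without concavity | open | NP-hard for each fixed plant (7) |

The exchange argument needs no formula for the optimal control. Once a machine has been identified as a model (2) with real poles, the energy graph is known to be exact, whatever the values of the identified parameters.

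## 7. Conclusions

Concavity of the idle energy function is not special to the first-order furnace. It holds for every single-input machine (2) with real poles that returns to its operating equilibrium between tasks. For second-order linear plants, the scheduling problem changes from polynomial to NP-hard exactly when the damping falls below the critical value.

Three questions remain. Corollary 5.4 classifies sets of poles, but it does not decide the complexity for an individual plant of order three or more with non-real poles. We also do not know whether an underdamped plant stays hard when its list of settings is fixed. Finally, the exchange lemma counts sign changes of a scalar input, so furnaces with several independently controlled heating zones need a different argument.
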